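\documentclass[10pt]{article}
\usepackage{indentfirst,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{prf}[1][Proof]{\trivlist\item[\hskip\labelsep{\bf #1.}]}{\hfill$\bullet$\endtrivlist}
\newenvironment{ex}[1]{\trivlist\item[\hskip\labelsep{\bf Example #1}]}{\hfill$\bullet$\endtrivlist}
\newcommand{\head}[1]{\par\vspace{4mm}{\bf #1}\par\nopagebreak\vspace{3mm}}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bma}{\mathbf{a}}
\newcommand{\bmb}{\mathbf{b}}
\newcommand{\bmg}{\mathbf{g}}
\newcommand{\bmu}{\mathbf{u}}
\newcommand{\bmx}{\mathbf{x}}
\newcommand{\bmy}{\mathbf{y}}
\newcommand{\End}{\mathrm{End}}
\newcommand{\RM}{\mathrm{RM}}

\begin{document}

\title{Any strongly controllable group shift over a fixed finite group
is abelian modulo words of bounded weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
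\maketitle

\head{ABSTRACT}

Let $G$ be a finite group. A group shift over $G$, or complete time invariant group system,
is a closed shift invariant subgroup $A$ of $G^\Z$. We show there is a number $k$, depending
only on $|G|$, such that if $A$ is strongly controllable, then its closed commutator subgroup
is topologically generated by words of weight at most $k$, however large the memory of $A$.
Moreover $A$ is the controllable part of a system defined by one sliding group constraint with
at most $k$ taps and a convolutional code over an abelian group. Our bound on $k$ is of tower type.
We also show that a nonabelian strongly controllable group shift has free distance at most
$\log_2|G|$. A mixing shift which uses $q$ symbols and is homogeneous under componentwise
permutations is a relabeled abelian group shift once its free distance exceeds $2\log_2q$.
For a finite signal set of energy $E$ in $N$ dimensions, with componentwise isometries, the same
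holds once the squared Euclidean free distance exceeds $8E\log_2N$. These three distance bounds
are optimal up to constant factors. Time varying nonabelian group systems have no such bound on
free distance.

\head{1. INTRODUCTION}

Fix a finite group $G$. A {\it group shift} over $G$ is a closed subgroup $A$ of $G^\Z$ which is
invariant under translation of time. We write a sequence as $\bma=\ldots,a^t,a^{t+1},\ldots$.
Its {\it weight} is the number of times $t$ with $a^t\ne1$, and a {\it word} is a sequence of
finite weight. The {\it controllable part} $A_c$ is the closure of the set of words in $A$.
We have $A=A_c$ exactly when $A$ is strongly controllable, that is, $\ell$-controllable for some
$\ell$ (see Section 2). We write $A'$ for the closure of the commutator subgroup.
Logarithms are to base 2.

Here is a simple way to make group shifts. Choose a finite nonempty set $T\subset\Z$ of
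{\it taps} and a subgroup $K\le G^T$, and put
$$
W(T,K)=\{\bma\in G^\Z:\ (a^{t+s})_{s\in T}\in K\text{ for all }t\in\Z\}.
$$
Reducing each pattern $(a^{t+s})_{s\in T}$ modulo $K'$ gives a homomorphism
$\psi:W(T,K)\to(K/K')^\Z$. Now choose a group shift $L$ over the abelian group $K/K'$, in other
words an ordinary convolutional code, and take the controllable part of $\psi^{-1}(L)$.
Our main result is that a bounded number of taps gives every strongly controllable group shift.

\begin{thm}
\label{main}
For each finite group $G$ there is an integer $k$, depending only on $|G|$, such that the
following hold for every $\ell\ge1$ and every $\ell$-controllable group shift $A$ over $G$.

(a) $A'$ is generated, as a closed group, by words of weight at most $k$.

(b) There are a set $T\subset[0,k\ell]$ with $1\le|T|\le k$, a subgroup $K\le G^T$, and a group
shift $L$ over the abelian group $K/K'$, such that
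$$
A=(\psi^{-1}(L))_c\qquad\text{and}\qquad A'=W(T,K')_c.
$$
\end{thm}

Thus the nonabelian part of $A$ is described by a group $K$ from a finite list and by at most $k$
delays. Everything else that changes as $\ell$ grows is in the linear code $L$. In contrast, a
linear code of large memory need not have any light words or any parity checks with few taps.

The {\it free distance} of a set of sequences is the infimum of the Hamming distances between
distinct members. For a group shift it is the least weight of a nontrivial sequence. The free
distance of time invariant linear codes over a fixed alphabet can grow linearly with the memory
\cite{CO}. The first step toward Theorem \ref{main} shows that nonabelian codes have a ceiling.

\begin{thm}
\label{dist}
A nonabelian strongly controllable group shift over $G$ has free distance at most $\log|G|$.
\end{thm}

There is no assumption here on the rate, the number of states, or the form of an encoder.
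The same method applies to codes which are only assumed to be symmetric. Let $G$ be a group of
permutations of a finite set $\Omega$, and let $X\subset\Omega^\Z$ be a shift, that is, a nonempty
closed shift invariant set. We say $X$ is {\it $G$-homogeneous} if the elements of $G^\Z$ which
preserve $X$, acting componentwise, are transitive on $X$. When $\Omega$ is a signal set and $G$
is its isometry group, these are the time invariant codes which are geometrically uniform under
symbol by symbol isometries.

\begin{thm}
\label{unif}
Let $X\subset\Omega^\Z$ be a topologically mixing $G$-homogeneous shift in which every symbol of
the finite set $\Omega$ occurs. Assume one of the following.

(a) The free distance of $X$ is greater than $2\log|\Omega|$.

(b) $\Omega\subset\mathbf{R}^N$, the group $G$ acts by isometries, and the squared Euclidean free
distance of $X$ is greater than $8E\log N$, where $E$ is the mean squared distance of $\Omega$
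from its centroid.

Then there are an abelian subgroup $M\le G$ which acts regularly on $\Omega$, and a point
$\omega\in\Omega$, such that the labeling $g\mapsto g\omega$ identifies $X$ with a strongly
controllable group shift over $M$.
\end{thm}

So symmetry and distance together force linearity. The bounds in Theorems \ref{dist} and
\ref{unif} are optimal up to constant factors. We do not determine the best $k$ in Theorem
\ref{main}. Our proof gives a tower of exponentials of height $O(\log|G|)$, while our examples only
require $k$ of order $\log|G|$.

Group shifts were introduced by Kitchens \cite{KIT}, who showed they have finite type. Interest in
nonabelian alphabets in coding came from the geometrically uniform codes of Forney \cite{F1} and
the matched signal sets of Loeliger \cite{LO}. Forney and Trott \cite{FT} and Loeliger and
Mittelholzer \cite{LM} developed the theory of states, generators, and encoders, and
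Sindhushayana, Marcus, and Trott \cite{SMT} studied homogeneous shifts through their symmetries.
Our starting point is the work of Mackenthun \cite{MA}, who asks in what sense a strongly
controllable group system is a linear system. He puts a group law on the generators, and builds
the resulting generator group by extensions in $\ell+1$ successive rows. His description allows
time variation, and it allows new nonabelian structure in every row. Theorem \ref{main} shows how
little of this freedom remains when the system is time invariant and the alphabet is fixed.

The closest earlier results on distance that we know are those of Forney \cite{F2} and Interlando,
Palazzo, and Elia \cite{IPE} for block codes. They need hypotheses on the rate or structure of the
code, as they must, since a repetition code has large distance over any group. The idea of using a
commutator as a light codeword comes from \cite{F2}. For trellis codes, Arpasi \cite{AR} obtained
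negative results when the input group has prime order. Sahebi and Pradhan \cite{SP} record the
conjecture that nonabelian group codes are inferior to abelian ones, and obtain good codes by
relaxing the group property. Theorem \ref{dist} and Corollary \ref{floor} prove a form of this
conjecture for time invariant codes over a fixed alphabet. They do not bound the distance of long
block codes, which are time invariant only over alphabets that grow with the length.

Section 2 reviews the input group of a group shift. In Section 3 we slide two words apart until
they are about to commute, and show that their last nontrivial commutator is light. This gives
Theorem \ref{dist}. Section 4 shows how to pass between light generators and constraints with few
taps. In Section 5 we use this to divide by the light commutators already found, repeat the
argument of Section 3 in the quotient, and lift the result. This gives Theorem \ref{main}.
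Section 6 proves Theorem \ref{unif}. Section 7 gives examples, and shows that time invariance
can cost an arbitrarily large factor in rate.

\head{2. GROUP SHIFTS}

The facts in this section are standard \cite{KIT,FT}. We prove them in the form we need.
As in \cite{MA}, time is written as a superscript.

Let $\sigma$ be the delay, $(\sigma\bma)^t=a^{t-1}$. For $P\subset\Z$, let $\chi^P$ be the
projection on the times in $P$. If $A$ is a group shift, let $A^P$ be the subgroup of sequences in
$A$ which are trivial outside $P$. It is normal in $A$. The {\it alphabet group} of $A$ is
$\chi^0(A)$. It may be a proper subgroup of $G$, and it is abelian exactly when $A$ is.
The {\it input group} of $A$ is
$$
F(A)=\chi^0(A^{[0,\infty)}).
$$
For a set $S$ of sequences, $\langle S\rangle$ is the smallest group shift containing $S$.

We say $A$ is {\it $\ell$-controllable} if for all $\bma,\bmb\in A$, some sequence in $A$ agrees
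with $\bma$ on $(-\infty,0)$ and with $\bmb$ on $[\ell,\infty)$. We take $\ell\ge1$, and do not
require $\ell$ to be least. Two applications of the definition give
\begin{equation}
\label{ctl}
\chi^{[u,v]}(A^{[u-\ell,v+\ell]})=\chi^{[u,v]}(A),
\end{equation}
and so $A=A_c$. Conversely, suppose $A=A_c$. Since $A$ has finite type \cite{KIT}, it has a finite
trellis whose states are the blocks of some fixed length. Each state occurs in a word, so it is
joined to the identity state in both directions. Therefore $A$ is strongly controllable.

Let $P$ be finite and let $t\in P$. Define subgroups of $G$ by
$$
U_t=\chi^t(A^{P\cap[t,\infty)}),\qquad
V_t=\{a^t:\ \bma\in A,\ a^s=1\text{ for all }s\in P\text{ with }s<t\}.
$$

\begin{lem}
\label{count}
We have $U_t\le F(A)\le V_t$, and
$$
|A^P|=\prod_{t\in P}|U_t|,\qquad|\chi^P(A)|=\prod_{t\in P}|V_t|.
$$
There is an integer $t_0\ge0$ such that $a^0\in F(A)$ whenever $\bma\in A$ is trivial on
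$[-t_0,0)$, and then for all $n\ge1$,
\begin{equation}
\label{ent}
|F(A)|^n\le|\chi^{[1,n]}(A)|\le|G|^{t_0}|F(A)|^n.
\end{equation}
\end{lem}

\begin{prf}
The inclusions follow from shift invariance. Filter $A^P$ and $\chi^P(A)$ by the first time at
which a nontrivial component is allowed. The successive quotients are the $U_t$ and the $V_t$,
respectively. The groups $\{a^0:\bma\in A\text{ is trivial on }[-s,0)\}$ decrease with $s$, and by
compactness their intersection is $F(A)$. This gives $t_0$. For $P=[1,n]$ we then have
$V_t=F(A)$ when $t>t_0$, which gives (\ref{ent}).
\end{prf}

\begin{lem}
\label{same}
Let $B\le A$ be group shifts with $F(B)=F(A)$. Then $B$ has finite index in $A$ and contains every
word of $A$. In particular $B_c=A_c$.
\end{lem}

\begin{prf}
By (\ref{ent}), the index of $\chi^I(B)$ in $\chi^I(A)$ is bounded over all finite intervals $I$.
Since $B$ is closed, finitely many distinct cosets of $B$ remain distinct on a long enough
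interval. So $B$ has finite index.

Let $\bma\in A$ be a word. Infinitely many of the $\sigma^n\bma$, $n\ge0$, lie in one left coset
of $B$. By shift invariance, $\bma^{-1}\sigma^n\bma\in B$ for arbitrarily large $n$. These
sequences converge to $\bma^{-1}$, so $\bma\in B$.
\end{prf}

The next lemma is the addition formula for entropy.

\begin{lem}
\label{add}
Let $\psi$ be a sliding block homomorphism from $A$ to a group shift, with kernel $B$. Then
$|F(A)|=|F(B)|\,|F(\psi(A))|$.
\end{lem}

\begin{prf}
Let $\psi$ have radius $r$. It induces a surjection
$\chi^{[1-r,n+r]}(A)\to\chi^{[1,n]}(\psi(A))$. The kernel $R_n$ contains $\chi^{[1-r,n+r]}(B)$,
so $|R_n|\ge|F(B)|^n$. By compactness there is an $s$ such that $a^0\in F(B)$ whenever
$\bma\in A$ is trivial on $[-s,0)$ and $\psi(\bma)$ is trivial on $[-s,s]$. Count $R_n$ one time
at a time, as in Lemma \ref{count}. Each time in $[1+s,n-s]$ contributes a factor of at most
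$|F(B)|$, so $|R_n|\le|G|^{2r+2s}|F(B)|^n$. Now take $n$-th roots and use (\ref{ent}).
\end{prf}

\head{3. THE NORMAL CHAIN OF THE ALPHABET GROUP}

\head{3.1 The last commutator}

\begin{thm}
\label{last}
Let $A$ be a group shift with alphabet group $M$, and let $I$ be a finite interval such that $A^I$
is nonabelian. There is a nontrivial $\bmy\in A^I$, the commutator of two words of $A$, with the
following property. For any homomorphism $\pi$ of $M$ onto a group $H$, the number of times $t$
with $\pi(y^t)\ne1$ is at most

(a) $\log|H|$;

(b) $2\log q$, if $H$ is a transitive group of permutations of $q$ points;

(c) $2\log N$, if $H$ is an irreducible subgroup of $GL_N(\mathbf{C})$.
\end{thm}

\begin{prf}
Put $M^t=\chi^t(A^I)$. Since $A^I\lhd A$ and $\chi^t(A)=M$, each $M^t$ is normal in $M$.
Let $j$ be the largest integer such that $[M^t,M^{t-j}]\ne1$ for some $t$. This exists because
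$j=0$ has the stated property and $M^t=1$ outside $I$. Choose $\bma,\bmb\in A^I$ such that
$\bmy=[\bma,\sigma^j\bmb]$ is nontrivial. Then $\bmy\in A^I$, and $y^t\in[M^t,M^{t-j}]$ for all $t$.

Given $\pi$, define normal subgroups of $H$ by
$$
H^t=\prod_{s\ge t}\pi(M^s),\qquad C^t=\text{the centralizer of $H^t$ in $H$}.
$$
The $H^t$ decrease and the $C^t$ increase with $t$. Since $j$ is largest, $M^{t-j}$ commutes with
$M^s$ for every $s>t$. Therefore $\pi(M^{t-j})\le C^{t+1}$. If $\pi(y^t)\ne1$, then
$\pi(M^{t-j})$ does not commute with $\pi(M^t)$. This shows
\begin{equation}
\label{jump}
\pi(y^t)\ne1\quad\Longrightarrow\quad C^t\ne C^{t+1}.
\end{equation}
It remains to count the strict steps in the chain of groups $C^t$. Each at least doubles the
order, which proves (a).

For (b), recall that the orbits of a normal subgroup of a transitive group have a common length,
and that for nested normal subgroups one length divides the other. Suppose $H^t$ and $H^{t+1}$
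have the same orbits, and $C^t$ and $C^{t+1}$ have the same orbits. Let $c\in C^{t+1}$ and let
$\omega$ be any point. Choose $c_0\in C^t$ with $c_0\omega=c\omega$. Both $c$ and $c_0$ commute
with $H^{t+1}$, so they agree on $H^{t+1}\omega=H^t\omega$. For $h\in H^t$ we get
$$
ch\omega=c_0h\omega=hc_0\omega=hc\omega.
$$
Since $\omega$ is arbitrary, $c\in C^t$, and the step is not strict. Thus each strict step at least
doubles the ratio of the orbit length of $C^t$ to that of $H^t$. This ratio lies between $1/q$ and
$q$, which proves (b).

For (c), put $V=\mathbf{C}^N$. By Clifford's theorem, the irreducible constituents of $V$ under
$H^t$ have a common degree $e_t$ and a common multiplicity $m_t$. By Schur's lemma,
$$
\dim\End_{H^t}(V)=Nm_t/e_t.
$$
Restricting the constituents from $H^t$ to $H^{t+1}$ shows that $e_{t+1}$ divides $e_t$ and $m_t$
divides $m_{t+1}$. So $\dim\End_{H^t}(V)$ divides $\dim\End_{H^{t+1}}(V)$. At a strict step the
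first algebra is properly contained in the second, so the dimension at least doubles. It lies
between $1$ and $N^2$, which proves (c).
\end{prf}

\head{3.2 Free distance and error probability}

\begin{prf}[Proof of Theorem \ref{dist}]
Words are dense in $A$, so $A^I$ is nonabelian for some finite interval $I$. Apply Theorem
\ref{last}(a) with $\pi$ the identity map.
\end{prf}

Consider a memoryless channel with input alphabet $G$. Suppose the output distributions of any two
inputs have total variation distance at most $1-\theta$, where $\theta>0$. For example, this holds
for any finite signal set on the Gaussian channel.

\begin{cor}
\label{floor}
Let $A$ be a nonabelian strongly controllable group shift over $G$. Send a sequence $\bma$, chosen
from Haar measure on $A$, over this channel. Then any estimate of $a^0$ from the entire output
is wrong with probability at least $\frac12\theta^{\log|G|}$.
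\end{cor}

\begin{prf}
By Theorem \ref{dist} and a shift, there is $\bmy\in A$ of weight $w\le\log|G|$ with $y^0\ne1$.
The sequences $\bma$ and $\bmy\bma$ have the same distribution. Their outputs can be coupled so as
to be equal with probability at least $\theta^w$. When the outputs are equal, the estimate is wrong
for at least one of the two sequences.
\end{prf}

Thus no amount of memory makes these codes reliable. For time invariant linear codes, the error
probability can be made to decrease exponentially with the memory \cite{SF}.

Let $\alpha(G)$ be the largest order of an abelian subgroup of $G$. The {\it rate} of a
periodically time varying system $A\le G^\Z$ is $\lim_m m^{-1}\log|\chi^{[1,m]}(A)|$.

\begin{cor}
\label{period}
Let $A\le G^\Z$ be closed, invariant under $\sigma^n$, and strongly controllable as a group shift
over $G^n$. If its free distance, counted in symbols of $G$, exceeds $n\log|G|$, then $A$ is
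abelian and its rate is at most $\log\alpha(G)$.
\end{cor}

\begin{prf}
If $A$ is nonabelian, apply Theorem \ref{last}(a) to each of the $n$ projections $G^n\to G$. The
word $\bmy$ has at most $n\log|G|$ nontrivial symbols of $G$. If $A$ is abelian, each $\chi^t(A)$
is an abelian subgroup of $G$.
\end{prf}

\head{4. SPARSE GENERATORS AND SPARSE CONSTRAINTS}

Fix $\ell\ge1$. We call a nonempty set $T\subset\Z$ {\it $k$-small} if $|T|\le k$ and
$\max T-\min T\le k\ell$. We shall count patterns on a set whose boundary is small compared with
its size. This is the method of the Garden of Eden theorem \cite{MO} and of Tamari's proof of the
Ore condition \cite{TA}. An interval will not do here, since its size would depend on $\ell$.
We use a sumset of $T$ instead.

\begin{lem}
\label{folner}
For integers $k\ge1$ and $q\ge2$ there is an integer $f(k,q)\ge2k$, independent of $\ell$, with the
following property. For each $k$-small set $T$ there is an $f(k,q)$-small set $P$ such that
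$P^+=P+T-T$ satisfies
\begin{equation}
\label{bdry}
q^{|P^+|-|P|}<2^{|P|}.
\end{equation}
\end{lem}

\begin{prf}
Put $\epsilon=1/(2\log q)$, and let $m\ge1$ be least with $(1+\epsilon)^m>(2m+1)^k$. Define
$P_0=\{0\}$ and $P_{i+1}=P_i+T-T$. These sets increase. Each element of $P_m$ has the form
$\sum_{t\in T}n_tt$ with $|n_t|\le m$, so $|P_m|\le(2m+1)^k$. Therefore
$|P_{i+1}|\le(1+\epsilon)|P_i|$ for some $i<m$. The set $P=P_i$ satisfies (\ref{bdry}) and has
diameter at most $2mk\ell$. Take $f(k,q)=k(2m+1)^k$.
\end{prf}

In the next two lemmas the alphabet is any group of order at most $q$.

\begin{lem}
\label{togen}
Let $C=W(T,K)$, where $T$ is $k$-small. There is an $f(k,q)$-small set $T_1\subset[0,\infty)$ such
that $\chi^0(C^{T_1})=F(C)$.
\end{lem}

\begin{prf}
Take $P$ from Lemma \ref{folner}. Suppose a sequence in $C$ is trivial on $P^+\setminus P$, and
replace all its components outside $P$ by the identity. The result is still in $C$. Indeed, a
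translate of $T$ which meets $P$ lies in $P^+$, where nothing has changed, and any other translate
sees only the identity. Then by Lemma \ref{count} and (\ref{bdry}),
$$
|C^P|\ge|\chi^{P^+}(C)|\,q^{-(|P^+|-|P|)}>(|F(C)|/2)^{|P|}.
$$
But $|C^P|=\prod_{t\in P}|U_t|$, and each $U_t$ is a subgroup of $F(C)$. So $U_t=F(C)$ for some
$t\in P$. Take $T_1=(P\cap[t,\infty))-t$.
\end{prf}

\begin{lem}
\label{tocon}
Let $B=\langle S\rangle$, where every word in $S$ is trivial outside one $k$-small set $T$. There
is an $f(k,q)$-small set $P$, with $\min P=0$, such that $\hat B=W(P,\chi^P(B))$ satisfies
$B\le\hat B$ and $F(\hat B)=F(B)$.
\end{lem}

\begin{prf}
Take $P$ from Lemma \ref{folner}. Clearly $B\le\hat B$. The finite group $\chi^P(B)$ is generated
by the projections of those shifts of words in $S$ which are nontrivial somewhere on $P$. These
shifts lie in $B^{P^+}$. Then by Lemma \ref{count} and (\ref{bdry}),
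$$
|\chi^P(B)|\le|B^{P^+}|\le|F(B)|^{|P^+|}<(2|F(B)|)^{|P|}.
$$
But $|\chi^P(B)|=\prod_{t\in P}|V_t|$, and each group $V_t$ contains $F(B)$. So $V_t=F(B)$ for
some $t\in P$. A sequence $\bma\in\hat B$ which is trivial before time $t$ agrees on $P$ with a
sequence in $B$, and hence $a^t\in V_t$. Thus $F(\hat B)=F(B)$. Finally, translating $P$ does not
change $\hat B$, so we may take $\min P=0$.
\end{prf}

\head{5. THE COMMUTATOR SUBGROUP $A'$}

\head{5.1 The induction step}

In this section $A$ is an $\ell$-controllable group shift over $G$, and $D=A'$. We may assume
$g=|G|\ge2$. Commutators of words generate a dense subgroup of $D$, so $D=D_c$.

\begin{lem}
\label{step}
For each $k$ there is an integer $k^*\ge k$, depending only on $k$ and $g$, with the following
property. If $T$ is $k$-small and $\langle D^T\rangle\ne D$, then there is a $k^*$-small set $T_1$
such that
$$
|F(\langle D^{T_1}\rangle)|\ge2\,|F(\langle D^T\rangle)|.
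$$
\end{lem}

\begin{prf}
Put $B=\langle D^T\rangle$. Every shift of $D^T$ is normal in $A$, so $B\lhd A$.

We first form a quotient over an alphabet of bounded size. Put $k_1=f(k,g)$. Lemma \ref{tocon}
gives a $k_1$-small set $P\subset[0,k_1\ell]$ such that $\hat B=W(P,\chi^P(B))$ has input group
$F(B)$. Put
$$
K=\chi^P(A),\qquad Q=K/\chi^P(B).
$$
Then $|Q|\le g^{k_1}$. Reducing each pattern $(a^{t+s})_{s\in P}$ modulo $\chi^P(B)$ defines a
sliding block homomorphism
$$
\phi:W(P,K)\to Q^\Z.
$$
Its domain contains $A$, and its kernel is $\hat B$. If $Q$ were abelian, we would have
$B\le D\le\hat B$, and so $F(D)=F(B)$. Lemma \ref{same} would then give $D=D_c\le B$, contrary to
assumption. Therefore $Q$ is nonabelian.

Next we find a light commutator in the quotient. By (\ref{ctl}), the words
$\phi(\bma)$ with $\bma\in A^{[-\ell,(k_1+1)\ell]}$ take every value in $Q$ at time $0$. They are
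trivial outside $I=[-(k_1+1)\ell,(k_1+1)\ell]$. So $\phi(A)^I$ is nonabelian, and Theorem
\ref{last}(a) gives a nontrivial commutator $\bmy\in\phi(A)^I$ of weight at most $k_1\log g$.
We have $\bmy\in\phi(D)$, and the support of $\bmy$ is $k_2$-small, where $k_2=4k_1g$.
Put $Y=\langle\bmy\rangle\le\phi(D)$. The first nontrivial component of $\bmy$ lies in $F(Y)$, so
$|F(Y)|\ge2$.

A preimage of $\bmy$ need not be light, so we lift a constraint instead. Put $k_3=f(k_2,g^{k_1})$.
Lemma \ref{tocon}, over the alphabet $Q$, gives a $k_3$-small set $R$ such that
$\hat Y=W(R,\chi^R(Y))$ has input group $F(Y)$. Define group shifts over $G$ by
$$
C=D\cap\phi^{-1}(Y),\qquad\hat C=\phi^{-1}(\hat Y).
$$
Then $C\le\hat C$. On each of these two groups, the kernel of $\phi$ lies between $B$ and $\hat B$,
and the image of $\phi$ lies between $Y$ and $\hat Y$. So Lemma \ref{add} gives
$$
|F(C)|=|F(\hat C)|=|F(B)|\,|F(Y)|\ge2|F(B)|.
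$$
By Lemma \ref{same}, every word of $\hat C$ lies in $C$, and hence in $D$.

Now $\hat C=W(P+R,K_1)$, where $K_1$ is the group of patterns on $P+R$ whose restrictions to the
sets $P+s$, $s\in R$, lie in $K$, and whose resulting image in $Q^R$ lies in $\chi^R(Y)$.
The set $P+R$ is $k_1k_3$-small. Put $k^*=f(k_1k_3,g)$. Lemma \ref{togen} gives a $k^*$-small set
$T_1\subset[0,\infty)$ with $\chi^0(\hat C^{T_1})=F(\hat C)$. Since $\hat C^{T_1}\le D^{T_1}$, the
input group of $\langle D^{T_1}\rangle$ contains $F(\hat C)$.
\end{prf}

\head{5.2 Recovery of $A$ from a sparse constraint and an abelian code}

\begin{prf}[Proof of Theorem \ref{main}]
Start with the $1$-small set $\{0\}$ and apply Lemma \ref{step} repeatedly. An input group has
order at most $g$, so the process stops after at most $\log g$ steps. We obtain a $k_0$-small set
$T_0$ with $D=\langle D^{T_0}\rangle$, where $k_0$ depends only on $g$. Put $k=f(k_0,g)$. Since
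$k\ge k_0$, this proves (a).

Lemma \ref{tocon} gives a $k$-small set $T\subset[0,k\ell]$ such that $\hat D=W(T,\chi^T(D))$ has
input group $F(D)$. Put $K=\chi^T(A)$. Then $\chi^T(D)=K'$, so $\hat D=W(T,K')$ is the kernel of
$\psi:W(T,K)\to(K/K')^\Z$. By Lemma \ref{same}, $\hat D_c=D$.

Put $L=\psi(A)$ and $\hat A=\psi^{-1}(L)$, so that $A\le\hat A$. On each of $A$ and $\hat A$, the
image of $\psi$ is $L$, and the kernel lies between $D$ and $\hat D$. By Lemma \ref{add},
$F(A)=F(\hat A)$. By Lemma \ref{same}, $\hat A_c=A_c=A$. This proves (b).
\end{prf}

The integer $m$ in Lemma \ref{folner} is bounded by a polynomial in $k\log q$. Each use of Lemma
\ref{step} therefore costs a bounded number of exponentials, which gives the tower bound stated in
the introduction.

A code of small free distance may still protect part of its message well, as a code with parallel
transitions does. The next corollary shows that the well protected part always comes from an
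abelian quotient.

\begin{cor}
Let $A$ and $k$ be as in Theorem \ref{main}. Let $\mu$ be a continuous map from $A$ to a Hausdorff
space such that $\mu(\bma)=\mu(\bmb)$ whenever $\bma$ and $\bmb$ differ at no more than $k$ times.
Then $\mu$ factors through the abelian group $A/A'$.
\end{cor}

\begin{prf}
The $\bmg\in A$ such that $\mu(\bmg\bma)=\mu(\bma)$ for all $\bma\in A$ form a closed subgroup. It
contains all words of $A$ of weight at most $k$, so it contains $A'$.
\end{prf}

\begin{cor}
Fix $G$. As $A$ ranges over the $\ell$-controllable group shifts over $G$, the number of distinct
groups $A'$ is bounded by a polynomial in $\ell$.
\end{cor}

\begin{prf}
By Theorem \ref{main}(b), $A'$ is determined by $T$ and $K$. There are at most $(k\ell+2)^k$
choices of $T$, and boundedly many choices of $K$ for each.
\end{prf}

For comparison, the binary linear codes with generator $(1,p(\sigma))$, $\deg p\le\ell$, already
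give $2^{\ell+1}$ different $\ell$-controllable group shifts over $\Z_2\times\Z_2$.

\head{6. GEOMETRICALLY UNIFORM CODES}

We need the following known fact \cite{KIT}, which also follows from Section 4.

\begin{lem}
\label{index}
For any group shift $A$, the subgroup $A_c$ has finite index.
\end{lem}

\begin{prf}
Take $t_0$ from Lemma \ref{count}, and put $T=[-t_0,0]$ and $C=W(T,\chi^T(A))$. Then $A\le C$ and
$F(C)=F(A)$, so $C_c=A_c$ by Lemma \ref{same}. Lemma \ref{togen} gives $F(C_c)=F(C)$. Hence
$F(A_c)=F(A)$, and Lemma \ref{same} applies again.
\end{prf}

\begin{prf}[Proof of Theorem \ref{unif}]
The symmetries $\Sigma=\{\bmg\in G^\Z:\bmg X=X\}$ form a group shift which is transitive on $X$.
Put $A=\Sigma_c$. By Lemma \ref{index}, $A$ has finitely many orbits on $X$. They are compact and
therefore also open in $X$. The shift permutes them, so some positive power of the shift preserves
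each one. Since $X$ is mixing, there is only one orbit. Since every symbol occurs, the alphabet
group $M$ of $A$ is transitive on $\Omega$.

Suppose $M$ is nonabelian. Words are dense in $A$, so we may take $\bmy$ from Theorem \ref{last}.
Some $y^t$ moves some symbol, and that symbol occurs at time $t$ in some $\bmx\in X$. Thus $\bmx$
and $\bmy\bmx$ are distinct members of $X$. By Theorem \ref{last}(b), their Hamming distance is at
most $2\log|\Omega|$. This is impossible under assumption (a).

Under assumption (b), move the centroid of $\Omega$ to the origin. Then $M$ acts orthogonally on
the span of $\Omega$. Write the complexified span as an orthogonal sum of irreducible $M$-modules
$V_i$, each of dimension at most $N$. By transitivity, the component of a signal in $V_i$ has the
same squared norm $E_i$ for all signals, and $\sum_iE_i=E$. By Theorem \ref{last}(c), $y^t$ acts
nontrivially on $V_i$ at no more than $2\log N$ times. At each such time, this component
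contributes at most $4E_i$ to the squared distance. Therefore
$$
\sum_t\|y^tx^t-x^t\|^2\le\sum_i4E_i\cdot2\log N=8E\log N,
$$
which is again impossible.

So $M$ is abelian. A transitive abelian permutation group is regular. Choose any base point,
identify $\Omega$ with $M$, and write $M$ additively. Then $X$ is a coset $A+\bmx$, and
$\sigma\bmx-\bmx\in A$. The endomorphism $\sigma-1$ of $A$ has a kernel of constant sequences,
whose input group is trivial. By Lemmas \ref{add} and \ref{same}, $\sigma-1$ maps $A$ onto $A$.
Choose $\bma\in A$ with $\sigma\bma-\bma=\sigma\bmx-\bmx$. Then $\bmx-\bma$ is a constant sequence
in $X$. Let $\omega$ be its symbol. With $\omega$ as the base point, $X$ is identified with $A$.
\end{prf}

In particular, suppose a finite signal set has no transitive abelian group of isometries. Then
every mixing shift which uses all its signals and is homogeneous under componentwise isometries
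has squared free distance at most $8E\log N$.

\head{7. EXAMPLES AND TIME VARYING SYSTEMS}

\head{7.1 The distance bounds}

\begin{ex}{1}
Let $G=S_3^m$. Let $A$ consist of the sequences with $a^t=(u^t,u^{t-1},\ldots,u^{t-m+1})$, where
$\bmu\in S_3^\Z$. This is a nonabelian strongly controllable group shift of free distance
$m=\log|G|/\log6$. So Theorem \ref{dist} is optimal up to a constant factor, and for this $G$ we
must have $k\ge m$ in Theorem \ref{main}. Controllability cannot be omitted, since the constant
sequences over $S_3$ form a nonabelian group shift with no nontrivial words.
\end{ex}

\begin{ex}{2}
Let $X_0$ consist of the sequences of pairs $(a^t,b^t)\in\{1,2,3\}^2$ with $b^{t+1}\ne a^t$ for all
$t$. The pairs $(a^t,b^{t+1})$ can be chosen freely among six values, so $X_0$ is mixing.
A sequence $\bmu\in S_3^\Z$ acts by $(a^t,b^t)\mapsto(u^ta^t,u^{t-1}b^t)$, and this action is
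transitive on $X_0$. There are $9\cdot6^{n-1}$ blocks of length $n$.

Let $X$ be the presentation of $X_0$ by overlapping blocks of length $m$. It is mixing and
homogeneous, it has $q=9\cdot6^{m-1}$ symbols, and its free distance is at least
$m=\log(2q/3)/\log6$. Its projection on the two times $0$ and $m$ has $9\cdot6^{2m-1}$ elements.
This number does not divide $q^2$. Therefore $X$ is not a group shift for any group structure on
its alphabet. So Theorem \ref{unif}(a) is optimal up to a constant factor.

Now place the symbols at the standard basis vectors of $\mathbf{R}^q$. Every permutation of them
is an isometry, $N=q$, $E<1$, and the squared free distance is at least $2m$. So Theorem
\ref{unif}(b) is also optimal up to a constant factor.
\end{ex}

\head{7.2 The cost of time invariance}

The last example uses Reed-Muller codes over a group of nilpotency class two. These are cube
groups of the kind introduced by Host and Kra \cite{HK}.

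\begin{ex}{3}
Index $2^m$ positions by the subsets $J$ of $\{1,\ldots,m\}$. For a group element $h$ and a subset
$I$, let $h_I$ be the block which is $h$ at the positions $J\supseteq I$ and trivial elsewhere.
For an abelian group $H$, let $\RM_H(s)$ consist of the products $\prod_{|I|\le s}h(I)_I$ with
$h(I)\in H$. Suppose $I$ is maximal with $h(I)\ne1$. For each fixed value of $J\setminus I$, the
alternating product of the components over all values of $J\cap I$ is $h(I)^{\pm1}$. Hence the
coefficients $h(I)$ are unique, and $\RM_H(s)$ has minimum weight at least $2^{m-s}$.

Let $G$ have class two and center $Z$, and let $m=2r+j$. Let $C$ be generated by $\RM_Z(2r)$ and
the blocks $h_I$ with $h\in G$ and $|I|\le r$. Since $[g_I,h_J]=[g,h]_{I\cup J}$, each element of
$C$ is an ordered product $\prod_{|I|\le r}h(I)_I$ times an element of $\RM_Z(2r)$. If it is
trivial modulo $Z$, then every $h(I)$ lies in $Z$. So reduction modulo $Z$ maps $C$ onto
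$\RM_{G/Z}(r)$ with kernel $\RM_Z(2r)$. It follows that $C$ has minimum weight at least $2^j$.
For fixed $j$, as $r\to\infty$,
$$
2^{-m}\log|C|\to\tfrac12\log|G/Z|+\log|Z|>\tfrac12\log|G|.
$$
The group $C$ contains the constant blocks, so it is nonabelian.

Placing independent copies of $C$ end to end gives a strongly controllable time varying group
system. Thus there are such systems over $G$ which are nonabelian, have rate greater than
$\frac12\log|G|$, and have arbitrarily large free distance. In particular, Theorem \ref{main}(a)
and Theorem \ref{dist} fail without time invariance.

By Corollary \ref{period}, strongly controllable systems of any one fixed period have rate at most
$\log\alpha(G)$ once their free distance is large. Ol'shanskii \cite{OL} showed there are groups of
class two for which $\log|G|/\log\alpha(G)$ is arbitrarily large. For these groups, fixing the
period while the free distance grows loses an arbitrarily large factor in rate.
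\end{ex}

\end{document}
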